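# Diminishing Returns of Depth in Composite Neural Networks: Order 1/H or Faster than Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly added layers stop improving a composite neural network. The network combines $K$ frozen components affinely and passes the result through $H$ scalar logistic or tanh layers with unrestricted weights. For every data set, its best training loss is within $CR^2/H$ of the infinite-depth limit, where $R$ is the range of the labels and $C$ is absolute. For almost every label vector, the gap obeys one of two laws. It has exact order $1/H$ if the limiting predictor is not calibrated, and it decays faster than every exponential otherwise. For noisy labels we give a checkable condition under which the first law holds with high probability.

## 1 Introduction

A composite neural network joins frozen pre-trained models through trainable affine maps and activations. Yang and Chen [1] studied when such a network outperforms all of its components. Their argument for $H$ hidden layers uses one particular network, in which the components are combined once and the resulting number passes through $H$ scalar layers. They argue that each layer lowers the loss, but do not estimate the decrease. Their conclusion asks whether the gains from further components diminish by a power law or exponentially.

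We ask the corresponding question about depth. With the components fixed, how much is left to gain after $H$ layers? Either answer is plausible. Each layer brings new parameters while the data set stays finite, which suggests rapid convergence. On the other hand, every layer can only reshape the single number it receives.

We show that the answer is decided by a statistical property of the limit. A predictor is *calibrated* if each of its values is the average label of the examples receiving that value. Outside a null set of labels, an uncalibrated limit is approached at exact order $1/H$, and a calibrated one superexponentially. Thus no other power law, and no exact exponential law, occurs on a set of positive measure.

The proofs continue the network to complex inputs and study the connected set that its layers remove from the plane. For the upper bound, we force this set through a thin corridor. For the lower bound, we find $H$ discs of radius about $1/H$ inside it and use them to improve the fit.

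## 2 Preliminaries

Let $\vec f_1,\dots,\vec f_K\in\mathbb R^N$ be the outputs of the components on $N$ examples, and let $y\in\mathbb R^N$ be the labels. Let $X$ be the span of the $\vec f_j$ and the constant vector. Scalar functions act on vectors entrywise. We take $\sigma=\tanh$; the logistic function differs only by affine maps.

A **chain** of depth $h$ is a composition $g=L_h\circ\sigma\circ\cdots\circ\sigma\circ L_0$ with increasing affine maps $L_k:\mathbb R\to\mathbb R$. Let $\mathcal N_H$ be the chains of depth at most $H$, and put
$$\mathcal V_H=\{g(x):g\in\mathcal N_H,\ x\in X\},\qquad \mathcal V=\overline{\textstyle\bigcup_H\mathcal V_H}.$$
Since $\sigma$ is odd, allowing arbitrary slopes gives the same sets. With $\mathcal E(v)=\|v-y\|^2/N$, define
$$\mathcal E_H=\inf_{\mathcal V_H}\mathcal E,\qquad \mathcal E_\infty=\min_{\mathcal V}\mathcal E,\qquad \Delta_H=\mathcal E_H-\mathcal E_\infty .$$
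A minimizer $v^*\in\mathcal V$ is a **limit predictor**. It is **calibrated** if $\sum_{i:v_i^*=t}(y_i-t)=0$ for every $t$.

For $\delta>0$ and $|\tau|<1$ we use the one-layer chain
$$\ell_{\delta,\tau}(z)=\frac{\sigma(\delta z+\operatorname{artanh}\tau)-\tau}{\delta(1-\tau^2)}=\frac{\tanh\delta z}{\delta(1+\tau\tanh\delta z)}.$$

Write $D(z,r)$ for an open disc and $\mathbb D=D(0,1)$. For an open interval $J$, put $\mathbb C_J=(\mathbb C\setminus\mathbb R)\cup J$. The map $\chi(z)=2z/(1+z^2)$ takes $\mathbb D$ conformally onto $\mathbb C_{(-1,1)}$. *Univalent* means holomorphic and injective. We use Koebe's distortion and one-quarter theorems and the compactness of normalized univalent functions [2]. Constants $c,C>0$ may change between occurrences.

For a chain $g$, let $U_g$ be the set of complex inputs at which every successive argument of $\sigma$ satisfies $|\operatorname{Im}|<\pi/2$. It contains $\mathbb R$ and is symmetric under conjugation. Let $\Gamma_g$ be its complement in the Riemann sphere.

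**Lemma 1.** *A chain $g$ maps $U_g$ conformally onto $\mathbb C_{g(\mathbb R)}$. The set $\Gamma_g$ is connected and contains $\infty$.*

*Proof (of Lemma 1).* The function $\sigma$ maps $\mathbb C_J\cap\{|\operatorname{Im}z|<\pi/2\}$ conformally onto $\mathbb C_{\sigma(J)}$. Induction gives the first claim. Hence $U_g$ is simply connected, which gives the second. ∎

Let $J$ be bounded, and let $\psi$ be univalent on $\mathbb C_J$ and real and increasing on $J$. The **link** with inverse $\psi$ is the continuous nondecreasing map $\phi:\mathbb R\to\overline J$ that equals $\psi^{-1}$ on $\psi(J)$ and is constant on either side of it. By Lemma 1, a chain clipped to a bounded interval of its values is a link.

**Lemma 2.** *Let $v^n=g_n(x^n)\to v$, with $g_n$ chains, $x^n\in X$ and $v$ nonconstant. Put $J=(\min v,\max v)$, and let $\phi_n$ be $g_n$ clipped to $[\min v^n,\max v^n]$. Change the inputs affinely so that $g_n(0)$ is the midpoint of $J$ and $g_n'(0)=1$. Along a subsequence:*

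(a) *$g_n^{-1}\to\psi$ locally uniformly on $\mathbb C_J$, where $\psi$ is the inverse of a link $\phi$.*

(b) *$x_i^n\to\xi_i\in[-\infty,\infty]$, and $\phi(\xi_i)=v_i$.*

(c) *The $\phi_n$ have uniformly bounded Lipschitz constants.*

(d) *There are $\tilde x^n\in X$ with $\phi(\tilde x^n)\to v$ and $\tilde x_i^n=\psi(v_i)$ whenever $v_i\in J$.*

*Proof (of Lemma 2).* Compactness of univalent functions gives (a). By monotonicity $\phi_n\to\phi$ uniformly on $\mathbb R$, which gives (b).

For (c), let $\psi_0$ be the inverse of a link on $(-1,1)$. The distortion theorem for $\psi_0\circ\chi$ gives
$$\psi_0'(\chi(s))\ge\psi_0'(0)\frac{(1+s^2)^2}{(1+|s|)^4}\ge\frac{\psi_0'(0)}4\qquad(-1<s<1).$$
Apply this to $\phi_n$ after rescaling.

For (d), restrict vectors of $X$ to the coordinates with $v_i\in J$. This linear map has closed range and a linear right inverse on its range. So an $o(1)$ correction of $x^n$ within $X$ makes these coordinates equal to their limits. ∎

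## 3 Theoretical Analysis

The components are fixed throughout. We answer three questions.

- **Q1:** How large can $\Delta_H$ be?
- **Q2:** What is its order for an individual data set?
- **Q3:** Which order occurs when the labels are noisy?

### 3.1 A Bound for Every Data Set

**Theorem 1.** *There is an absolute constant $C$ such that, for all components, all labels and all $H\ge1$,*
$$0\le\Delta_H\le CR^2/H,\qquad R=\max_i y_i-\min_i y_i .$$

The theorem rests on an approximation bound with no dependence on derivatives or on the size of the input.

**Proposition 1.** *For every link $\phi:\mathbb R\to\overline J$ and every $H\ge1$, some $g\in\mathcal N_H$ satisfies $\sup_{\mathbb R}|g-\phi|\le C|J|/H$, with $C$ absolute.*

We need two lemmas. The first treats the increasing Möbius bijections of $[0,1]$, which are $M_a(x)=ax/(1+(a-1)x)$ for $a>0$.

**Lemma 3.** *For $a\ge1$ there is a chain $\mu\in\mathcal N_H$ that fixes $0$ and $1$, is concave on $[0,1]$, and satisfies $|\mu-M_a|\le12M_a/H$ there. For $a<1$ there is a chain in $\mathcal N_H$ that fixes $0$ and $1$ and is within $12/H$ of $M_a$ on $[0,1]$.*

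*Proof (of Lemma 3).* The case $a=1$ is trivial. Let $s=a-1>0$. In the coordinate $u=1/x$, the layer $\ell_{\delta,1/2}$ is
$$u\mapsto\delta\coth(\delta/u)+\delta/2=u+\delta/2+e,\qquad 0\le e\le\min\{\delta,\delta^2/(3u)\}.$$
Use $\delta_k=2(2k-1)s/H^2$ for $k=1,\dots,H$. Then $u_k\ge u_0+k^2s/H^2$, so each error $e$ is at most $12s/H^2$. Thus
$$u_0+s\le u_H\le(u_0+s)(1+12/H).$$
Since $M_a=a/(u_0+s)$, dividing the chain by its value at $1$ gives the bound. Each layer fixes $0$ and is increasing and concave on $[0,\infty)$. For $a<1$, use $M_a(x)=1-M_{1/a}(1-x)$. ∎

A **hull** is a compact connected set $A\subset\mathbb C$ that is symmetric under conjugation, has more than one point, and has connected complement. Its Green function is
$$G_A(z)=\int\log|z-t|\,d\nu_A(t)-\log\operatorname{cap}A,\tag{1}$$
where $\nu_A$ is the equilibrium probability measure and $\operatorname{cap}A\ge\frac14\operatorname{diam}A$ [3]. If $A\subset U_g$, then $g(A)$ is again a hull.

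**Lemma 4.** *For every $B>0$ there is $c>0$ with the following property. If $A$ is a hull and $0<G_A(w)\le B$, then some $\ell\in\mathcal N_1$ satisfies $A\cup\{w\}\subset U_\ell$ and*
$$G_{\ell(A)}(\ell(w))\ge(1+c)\,G_A(w).$$

*Proof (of Lemma 4).* After a real affine change, the conformal map from $\{|\zeta|>1\}$ onto $\mathbb C\setminus A$ is $f(\zeta)=\zeta+O(1/\zeta)$. Then $A\subset\overline{D(0,2)}$ and $|f(\zeta)|\le2|\zeta|$. Write $w=f(\rho e^{i\theta})$, so that $G_A(w)=\log\rho$.

Put $\Lambda=2e^B$ and $q=(\rho+\rho^{-1})/3$. Let $\kappa=\pm(2q+1)$, with $\kappa\cos\theta\ge0$. Take $\ell=\ell_{\delta,-\kappa\delta}$ and $\epsilon=\delta^2$. All implied constants below depend only on $B$. For small $\epsilon$, the disc $D(0,3\Lambda)$ lies in $U_\ell$, and on it
$$\log\frac{\ell(z)-\ell(t)}{z-t}=\epsilon\Big[\kappa(z+t)-\frac{z^2+zt+t^2}{3}\Big]+O(\epsilon^2).$$
Pull $\nu_{\ell(A)}$ back to a measure $\nu$ on $A$. By symmetry its mean $b$ lies in $[-2,2]$. Equation (1) gives
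$$G_{\ell(A)}(\ell(z))=\int\log|z-t|\,d\nu(t)+\operatorname{Re}p(z),$$
where $p$ is holomorphic, has real coefficients, and satisfies
$$p(z)=\text{const}+\epsilon\big[(\kappa-b/3)z-z^2/3\big]+O(\epsilon^2).$$

Consider $h(\zeta)=G_{\ell(A)}(\ell(f(\zeta)))-\log|\zeta|$ for $1<|\zeta|\le\Lambda$. It tends to zero at the unit circle. It is the sum of $\operatorname{Re}p(f(\zeta))$ and a function harmonic on $\{|\zeta|>1\}\cup\{\infty\}$. Its Fourier expansion therefore gives
$$h(\rho e^{i\theta})=\sum_{n\ge1}a_n(\rho^n-\rho^{-n})\cos n\theta,$$
where $a_n$ is the coefficient of $\zeta^n$ in $p\circ f$.

Up to errors $O(\epsilon^2\Lambda^{-n})$, these coefficients are $a_1=\epsilon(\kappa-b/3)$, $a_2=-\epsilon/3$, and zero for $n\ge3$. Since $\rho^n-\rho^{-n}\le n\rho^{n-1}(\rho-\rho^{-1})$ and $\rho\le\Lambda/2$,
$$\frac{h(\rho e^{i\theta})}{\rho-\rho^{-1}}=\epsilon\big[(\kappa-b/3)\cos\theta-q\cos2\theta\big]+O(\epsilon^2).$$
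The bracket is at least $2q|\cos\theta|+q-2q\cos^2\theta\ge2/3$. Also $\rho-\rho^{-1}\ge2\log\rho$. Hence $h(\rho e^{i\theta})\ge\epsilon\log\rho$ for a sufficiently small $\epsilon=\epsilon(B)$. ∎

*Proof (of Proposition 1).* Normalize $J=(-1,1)$. We may assume that $H$ exceeds an absolute constant. Let $\psi$ be the inverse of $\phi$, and put $F=\psi\circ\chi$. For $0<\eta\le1/20$, write $r_j=1-j\eta$ and define
$$A_0=\{|z|\le r_5\}\ \cup\ [r_5,r_2]\ \cup\ \{r_2e^{i\theta}:|\theta|\le\pi-\eta\},\qquad z_0=r_4e^{i\eta}.$$
The point $z_0$ lies near the closed end of a thin corridor around the disc. Put $A=F(A_0)$, which is a hull, and $w=F(z_0)$.

**Step 1: $G_A(w)\ge e^{-C/\eta}$.** The function $u=G_A\circ F$ is positive and harmonic on $\mathbb D\setminus A_0$. The quotient $(F(z)-F(t))/(z-t)$ has no zeros. By (1), the mean of $u$ on $|z|=s$ is therefore $\log s+\text{const}$ for $r_2<s<1$. Positivity gives a point of $|z|=r_1$ where $u\ge\log(r_1/r_2)\ge\eta$.

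From that point, follow the circle to $-r_1$, the real axis to $-r_4$, and the upper half of $|z|=r_4$ to $z_0$. This path has bounded length and stays at distance at least $\eta/2$ from $A_0\cup\partial\mathbb D$. Applying Harnack's inequality $O(1/\eta)$ times proves the claim.

**Step 2: reaching the end of the corridor.** Let $B$ be an absolute constant, fixed below. Iterating Lemma 4 gives a chain $g$ of depth at most $C/\eta$ with
$$A\cup\{w\}\subset U_g,\qquad G_{g(A)}(g(w))>B.$$
We claim that $\Gamma_g$ meets $F(D(z_0,2\eta))$. Otherwise $g\circ F$ is univalent on $D(z_0,2\eta)$. This disc contains the points $r_5e^{i\eta}$ and $(r_5-\eta/2)e^{i\eta}$ of $A_0$. The distortion theorem gives $\operatorname{dist}(g(w),g(A))\le C_0\operatorname{diam}g(A)$ with $C_0$ absolute. By (1), $G_{g(A)}(g(w))\le\log(4C_0+4)$. Taking this number as $B$ proves the claim.

**Step 3: crossing the whole corridor.** The set $\Gamma_g$ is symmetric and avoids $A\cup\mathbb R$. By Step 2, for every $\theta\in[4\eta,\pi-\eta]$ it meets the image under $F$ of
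$$\{r_5<|z|<r_2,\ 0<\arg z<\theta\}.$$
Three sides of this region lie in $A_0$. Since $\Gamma_g$ is connected and contains $\infty$, it meets the image of the fourth side. By symmetry, every point of $|z|=r_5$ is thus within $C\eta$ of some $z'$ with $|z'|\le r_2$ and $F(z')\in\Gamma_g$. These two points are at bounded hyperbolic distance, so the distortion theorem gives
$$\operatorname{dist}(F(z),\Gamma_g)\le C\eta|F'(z)|\qquad(|z|=r_5).\tag{2}$$

**Step 4: comparison with $\phi$.** Write $r=r_5$. By Step 2, $g$ has at least one layer, so $g(\mathbb R)$ is bounded. Let $M$ be the increasing Möbius map of $g(\mathbb R)$ onto $(-1,1)$ that sends $g(F(0))$ to $0$. Then $P=\chi^{-1}\circ M\circ g$ maps $U_g$ conformally onto $\mathbb D$. The function $h=P\circ F$ is univalent near $\{|z|\le r\}$ and fixes $0$. The one-quarter theorem and (2) give
$$1-|h(z)|^2\le4|P'(F(z))|\operatorname{dist}(F(z),\Gamma_g)\le C\eta|h'(z)|\qquad(|z|=r).$$

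Let $\rho=|h(z_*)|$ be the minimum of $|h|$ on this circle. Schwarz's lemma gives $|h^{-1}(\zeta)|\le r|\zeta|/\rho$ on $D(0,\rho)$. Letting $\zeta\to h(z_*)$ radially shows that $|h'(z_*)|\le\rho/r\le2$. Hence $\rho\ge1-C\eta$.

The function $h(z)/z$ has no zeros, so its modulus lies between $\rho/r$ and $1/r$ on $\{|z|\le r\}$. It is positive on the real diameter. Thus $|h(s)-s|\le C\eta$ on $[-r,r]$, and
$$|M(g(F(s)))-\phi(F(s))|=|\chi(h(s))-\chi(s)|\le C\eta.$$
Both $M\circ g$ and $\phi$ are nondecreasing with values in $[-1,1]$, and $\chi(r)\ge1-5\eta$. So the bound extends to all of $\mathbb R$.

Finally, take $\eta=C/H$ with $C$ large enough that $g$ has depth at most $H/2$. By Lemma 3, $M$ can be replaced on $g(\mathbb R)$ by $\lfloor H/2\rfloor$ layers, at a further error $O(1/H)$. ∎

Since $\mathcal V$ is closed and invariant under chains, Proposition 1 shows that it is also **invariant under links**.

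*Proof (of Theorem 1).* Assume $R>0$. Clipping to $[\min y,\max y]$ is a link, and it strictly lowers the loss whenever it changes a vector. So every limit predictor $v^*$ has its entries in that interval. If $v^*$ is constant, then $\Delta_H=0$. Otherwise, Lemma 2(d) and Proposition 1 give $\sqrt{\mathcal E_H}\le\sqrt{\mathcal E_\infty}+CR/H$. Now use $\mathcal E_\infty\le R^2$. ∎

### 3.2 The Two Laws of Decay

**Theorem 2.** *For any components and Lebesgue-almost every $y\in\mathbb R^N$, the limit predictor $v^*$ is unique and the following holds.*

- *Case 1: If $v^*$ is not calibrated, there is $c>0$, depending on the data, such that $c/H\le\Delta_H\le CR^2/H$ for all $H\ge1$.*
- *Case 2: If $v^*$ is calibrated, then $e^{aH}\Delta_H\to0$ for every $a>0$.*

We first discard a null set and then treat the two cases.

**Lemma 5.** *For almost every $y$, the limit predictor is unique, and it is calibrated if it belongs to $X$.*

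*Proof (of Lemma 5).* The function $\operatorname{dist}(y,\mathcal V)^2$ is locally Lipschitz, hence differentiable almost everywhere. At such points its gradient equals $2(y-v^*)$ for every minimizer $v^*$. This proves uniqueness.

If $v^*\in X$, then $v^*=\Pi y$, the orthogonal projection onto $X$. Comparing with $\ell_{\delta,\pm1/2}(v^*)=v^*\mp\frac\delta2(v^*)^2+O(\delta^2)$ gives
$$\langle y-\Pi y,(\Pi y)^2\rangle=0.$$
This polynomial equation holds either on a null set or identically. If it holds identically, $X$ is closed under entrywise squares and is therefore an algebra. It then contains the indicator of every level set of $v^*$. These indicators are orthogonal to $y-v^*$, which is calibration. ∎

**(Case 1)** We show that a nearly optimal chain of depth $H$ can always be improved by order $1/H$. The next lemma supplies the perturbation.

**Lemma 6.** *Let $g\in\mathcal N_H$, and suppose that $\Gamma_g$ meets $D(z_0,r)$. There are $c_1,\dots,c_H\in D(z_0,3r)$ such that*
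$$W(z)=\frac1{H^2}\sum_{j=1}^H\frac1{z-c_j}$$
*is holomorphic on $U_g$ and satisfies $|W(z)-W(z')|\le Cr^{-2}|z-z'|$ for all $z,z'\in U_g$, with $C$ absolute.*

*Proof (of Lemma 6).* Let $\Gamma_k$ be the set associated with the first $k$ layers, and let $d_k=\operatorname{dist}(z_0,\Gamma_k)$. These distances are nonincreasing, start at $d_0=\infty$, and end below $r$. Put $\delta=r/(6H)$. The $2H$ intervals $[s,s+\delta]$ with $s=r+3j\delta$, $1\le j\le2H$, are disjoint. Choose $H$ of them that contain no $d_k$.

For each chosen $s$ there is a $k$ with $d_k<s$ and $d_{k-1}>s+\delta$. By connectedness, $\Gamma_k$ contains a point $p$ with $|p-z_0|=s$. The disc $D(p,\delta)$ avoids $\Gamma_{k-1}$. Hence the argument $q$ of the $k$th activation is univalent on this disc, and $|\operatorname{Im}q(p)|\ge\pi/2$. By the distortion theorem,
$$q(p+\zeta)=q(p)+q'(p)\big(\zeta+O(|\zeta|^2/\delta)\big)\qquad(|\zeta|\le\delta/2).$$
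Move a distance $2\gamma\delta$ from $p$ in the direction of fastest increase of $|\operatorname{Im}q|$, and call the resulting point $c_j$. For a small absolute $\gamma>0$, we have $|\operatorname{Im}q|\ge\pi/2$ on $D(c_j,\gamma\delta)\subset D(p,\delta)$. So this disc lies in $\Gamma_g$.

The numbers $|c_j-z_0|$ are $\delta$-separated. For $z\in U_g$,
$$|z-c_j|\ge\max\big\{\gamma\delta,\ \big||z-z_0|-|c_j-z_0|\big|\big\}.$$
Consequently $\sum_j|z-c_j|^{-2}\le C\delta^{-2}$. The Cauchy–Schwarz inequality now gives $|W(z)-W(z')|\le C(H\delta)^{-2}|z-z'|$. ∎

**Lemma 7.** *If the limit predictor is unique, lies outside $X$, and is not calibrated, then $\liminf H\Delta_H>0$.*

*Proof (of Lemma 7).* Put $\beta_t=\sum_{i:v_i^*=t}(y_i-t)$. Affine invariance of $\mathcal V$ gives $\sum_t\beta_t=\sum_tt\beta_t=0$. Thus the nonzero $\beta_t$ cannot be confined to the two extreme values. Fix $t_*$ strictly between them with $\beta_{t_*}\ne0$.

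Suppose the claim fails. Along a sequence of depths, choose $v^H=g_H(x^H)\in\mathcal V_H$ with
$$\mathcal E(v^H)=\mathcal E_\infty+o(1/H).\tag{3}$$
Uniqueness gives $v^H\to v^*$. Apply Lemma 2 and adopt its notation. Let $\Xi$ be the set of finite limits $\xi_i$, and put $\xi_*=\psi(t_*)$. Then $\xi_i=\xi_*$ exactly when $v_i^*=t_*$.

Along a further subsequence, $\Gamma_{g_H}$ converges in the spherical Hausdorff metric to a connected set $\Gamma\ni\infty$. Suppose $\Gamma=\{\infty\}$. The normalized $g_H$ are then univalent on discs exhausting $\mathbb C$, so they converge locally uniformly to a translation. By monotonicity the $x^H$ are bounded, and $v^*\in X$. This is excluded, so $\Gamma$ is infinite.

The vectors
$$\Big(\operatorname{Re}\frac{\alpha}{\xi-z}\Big)_{\xi\in\Xi},\qquad \alpha\in\mathbb C,\quad z\in\Gamma\setminus(\Xi\cup\{\infty\}),$$
span $\mathbb R^\Xi$. Otherwise a nonzero rational function $\sum_\xi b_\xi/(\xi-z)$ would have infinitely many zeros. Choose pairs $(\alpha_l,z_l)$ that give a basis. Fix $r>0$ so small that the discs $D(z_l,4r)$ avoid $\Xi$, and that replacing $1/(\xi-z_l)$ by any average over poles in $D(z_l,3r)$ leaves the basis matrix uniformly invertible.

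For large $H$, Lemma 6 applies to $g_H$ at each $z_l$ and gives functions $W_{H,l}$. Each $HW_{H,l}$ is such an average. We can therefore choose bounded real coefficients $\lambda_{H,l}$ so that
$$V_H(z)=\sum_l\lambda_{H,l}\Big(\alpha_lW_{H,l}(z)+\overline{\alpha_lW_{H,l}(\bar z)}\Big)$$
satisfies $HV_H(\xi)=\mathbf 1\{\xi=\xi_*\}$ on $\Xi$.

The $V_H$ are holomorphic and uniformly Lipschitz on $U_{g_H}$, and real on $\mathbb R$. Fix a small real $s$ such that $s\beta_{t_*}<0$ and every $sV_H$ has Lipschitz constant at most $1/2$. Then $T_H=\mathrm{id}+sV_H$ is univalent on $U_{g_H}$ and is an increasing homeomorphism of $\mathbb R$. Hence $\phi_H\circ T_H^{-1}$ is a link, with inverse $T_H\circ g_H^{-1}$. It follows that
$$\tilde v^H=\phi_H(T_H^{-1}(x^H))\in\mathcal V.$$

The functions $HV_H$ are bounded and equicontinuous near $\Xi$, and uniformly $O(1/|z|)$ at infinity. Also $|T_H^{-1}(x)-x|\le2|sV_H(x)|$ and $T_H^{-1}(x)-x=-sV_H(T_H^{-1}(x))$. Therefore
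$$H\big(T_H^{-1}(x_i^H)-x_i^H\big)\to-s\,\mathbf 1\{v_i^*=t_*\}.$$
Near $\xi_*$ we have $\phi_H\to\phi$ in $C^1$, and at the other coordinates we use Lemma 2(c). This gives $H(\tilde v_i^H-v_i^H)\to-s\phi'(\xi_*)\mathbf 1\{v_i^*=t_*\}$, and so
$$H\big(\mathcal E(\tilde v^H)-\mathcal E(v^H)\big)\to\frac2N\,s\,\phi'(\xi_*)\,\beta_{t_*}<0.$$
With (3), we obtain $\mathcal E(\tilde v^H)<\mathcal E_\infty$ for large $H$, a contradiction. ∎

Since $\Delta_H$ is nonincreasing, Lemmas 5 and 7 and Theorem 1 prove Case 1.

**(Case 2)** Fix an ordered partition of the examples into $m\ge2$ blocks. Let $v(t)$ take the value $t_j$ on the $j$th block, and put
$$S=\{t\in\mathbb R^m:t_1<\dots<t_m,\ v(t)\in\mathcal V\}.$$
We will flatten the two extreme blocks rapidly, and then correct all block values exactly with $m$ more layers.

Write $g_p$ for the chain of depth $m$ with parameters $p$, and $b_k$ for the bias of $L_k$. Put
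$$Z(p,t)=\det\big(\partial g_p(t_j)/\partial b_k\big)_{1\le j\le m,\ 0\le k<m}.$$
Call $t$ **regular** if $t=g_p(t')$ for some $t'\in S$ and some $p$ with $Z(p,t')\ne0$. By the inverse function theorem, the regular points form an open subset of $\mathbb R^m$ contained in $S$.

**Lemma 8.** *Almost every point of $S$ is regular.*

*Proof (of Lemma 8).* We first show that the functions $e_k=1/(\sigma^{\circ k})'$, $k\ge0$, are linearly independent. They are real analytic on $\mathbb R$, with $e_0=1$ and $e_k(x)=\cosh^2(x)\,e_{k-1}(\tanh x)$. In particular, each is a constant times $e^{2x}$, plus $O(1)$, as $x\to\infty$. A relation $\sum_kc_ke_k=0$ gives
$$\sum_{k\ge1}c_ke_{k-1}(u)=c_0(u^2-1),$$
first on $(-1,1)$ and then on $\mathbb R$. Comparing growth shows that $c_0=0$, and induction removes the other coefficients.

When all $L_k$ are identities, $\partial g_p/\partial b_k=g_p'e_k$. So the real analytic function $Z$ is not identically zero. Thus, for a dense set of $p$, we have $Z(p,t)\ne0$ for almost every $t$. By perturbing $\ell_{\delta,0}^{\circ m}$, choose such parameters $p_n$ with $g_{p_n}\to\mathrm{id}$ locally in $C^1$.

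Let $E\subset S$ be a compact set of nonregular points. Almost every point of $g_{p_n}(E)$ is regular, and hence outside $E$. But these images lie in shrinking neighborhoods of $E$, and their measures tend to that of $E$. So $E$ is null. ∎

**Lemma 9.** *Given $\epsilon,\lambda\in(0,1)$, there are $\delta,C>0$ and chains $s_n\in\mathcal N_{2n+C}$ that fix $0$ and $1$ and satisfy*
$$|s_n-\mathrm{id}|\le\epsilon\ \text{ on }[0,1],\qquad s_n\le C\lambda^n\ \text{ on }[0,\delta],\qquad 1-s_n\le C\lambda^n\ \text{ on }[1-\delta,1].$$

*Proof (of Lemma 9).* Choose $b>0$ with $2b/\sinh2b=\lambda$, and put
$$T(x)=\frac12+\frac{\tanh(b(2x-1))}{2\tanh b}.$$
Then $T(1-u)=1-T(u)$ and $T(u)=\lambda u(1+O(u))$. Iteration gives $T^{\circ n}(u)=\lambda^nu(1+O(u))$ for small $u$, uniformly in $n$.

Let $a>0$ be small. By Lemma 3, take a chain $\mu$ within $a^2$ of $M_a$, and concave chains $\mu_n$ of depth $\lceil1/a\rceil$ approximating $M_{1/(a\lambda^n)}$. All of them fix $0$ and $1$. Put $q_n=\mu_n\circ T^{\circ n}\circ\mu$. For fixed $x\in(0,1)$,
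$$T^{\circ n}(\mu(x))=a\lambda^n\frac{x}{1-x}(1+O(a)).$$
The map $M_A$ multiplies the odds $u/(1-u)$ by $A$. Hence $q_n(x)\to x$ as $a\to0$, uniformly in $n$. By monotonicity the convergence is also uniform in $x$. Fix $a$ so that the error is at most $\epsilon/2$.

Concavity gives $\mu_n(u)\ge u$, so $1-q_n\le C\lambda^n$ on some interval $[1-\delta_1,1]$. Lemma 3 gives $\mu_n(u)\le13u/(a\lambda^n)$. So $q_n(x)\le Cx$ near $0$, and hence on $[0,1]$, uniformly in $n$.

Construct a second such family $\tilde q_n$ with error at most $\min(\epsilon,\delta_1)/2$, and set $s_n(x)=1-q_n(1-\tilde q_n(x))$. The errors add to at most $\epsilon$. For $x\le\delta_1/2$, the argument of $q_n$ is at least $1-\delta_1$, so $s_n\le C\lambda^n$. Near $1$ we have $1-s_n\le C(1-\tilde q_n)\le C\lambda^n$. ∎

*Proof (of Case 2).* If $v^*$ is constant, then $\Delta_H=0$. Otherwise $v^*=v(t)$ for one of finitely many ordered partitions, and calibration says that $t$ is the vector of block means of $y$. Taking block means is a surjective linear map, so null sets have null preimages. By Lemma 8, we may assume that $t=g_p(t')$ is regular. After an affine change, $t_1'=0$ and $t_m'=1$.

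By the implicit function theorem there is $\epsilon>0$ with the following property. Every $t''$ with $\|t''-t'\|_\infty\le2\epsilon$ satisfies $g_{p''}(t'')=t$ for some $p''$ in a fixed compact neighborhood of $p$.

Fix $\lambda\in(0,1)$, and take $\delta$ and $s_n$ from Lemma 9. Lemma 2(d) and Proposition 1 give a vector $u$, of some finite depth, that is constant on each interior block and is within $\min(\epsilon,\delta)$ of $v(t')$ in every entry. By a small affine correction we may also require its entries to lie in $[0,1]$.

The vector $s_n(u)$ is within $C\lambda^n$ of some $v(t'')$, where $t_1''=0$, $t_m''=1$ and $\|t''-t'\|_\infty\le2\epsilon$. Apply the corresponding $g_{p''}$. These chains are uniformly Lipschitz, so
$$\operatorname{dist}(v^*,\mathcal V_{2n+C})\le C\lambda^n.$$
Thus $\Delta_H=O(\lambda^{H/2})$ for every $\lambda\in(0,1)$. ∎

The two cases together prove Theorem 2.

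### 3.3 Noisy Labels

For Q3 we make two assumptions.

- **A1.** $N>K$, and any $K+1$ of the points $(\vec f_{1,i},\dots,\vec f_{K,i})\in\mathbb R^K$ are affinely independent.
- **A2.** The labels are independent, lie in $[0,1]$, and have densities bounded by $\beta$. Their distributions may differ.

A *step predictor* takes one value on $\{i:x_i>0\}$ and one value elsewhere, for some $x\in X$. Let $\mathcal E_{\rm step}$ be the least loss of a step predictor. Note that $\mathcal E_0$ is the loss of linear regression on the components.

**Theorem 3.** *Assume A1 and A2, and let $k=\lceil8K\beta+(2K+2)\log N\rceil$. With probability at least $1-1/N$,*
$$\mathcal E_0<\mathcal E_{\rm step}-\frac{Kk}{N}\quad\Longrightarrow\quad\Delta_H=\Theta(1/H).$$

*Proof (of Theorem 3).* By A1, each level set of a nonconstant $x\in X$ has at most $K$ elements. The ordered partition into level sets is determined by the signs of $M=\binom N2$ linear forms on $\mathbb R^K$. The usual count of faces of a hyperplane arrangement bounds the number of these partitions by
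$$\sum_{j\le K}2^j\binom Mj\le(2M+1)^K\le N^{2K}.$$
In a fixed partition, the label means of $k$ consecutive blocks are independent and have densities at most $K\beta$ on $[0,1]$. They are increasing with probability at most $(K\beta)^k/k!\le e^{-k}$. So, except with probability $N^{2K+1}e^{-k}\le1/N$, no partition has such an increasing run.

On this event, suppose that $v^*$ is calibrated and nonconstant. By Lemma 2(d), its interior level sets are consecutive level sets of some $x\in X$, with the two extreme level sets on either side. Their label means increase, so together they contain fewer than $Kk$ examples. Assigning the value $\min v^*$ to these examples gives a step predictor. All values lie in $[0,1]$, so
$$\mathcal E_{\rm step}\le\mathcal E_\infty+Kk/N\le\mathcal E_0+Kk/N.$$
The same inequality holds if $v^*$ is constant. Under the stated hypothesis, $v^*$ is therefore not calibrated. Since $y$ has a density, Theorem 2 applies almost surely. ∎

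## 4 Examples

Both laws occur on sets of positive measure.

**The power law.** Let $K=1$, $\vec f_{1,i}=i/N$, and $y_i=(i/N+\omega_i)/2$, with the $\omega_i$ independent and uniform on $[0,1]$. The partial sums of the centered noise are uniformly $o(N)$ in probability. Hence $\mathcal E_0\to1/48$ and $\mathcal E_{\rm step}\to1/48+1/192$. By Theorem 3, $\Delta_H=\Theta(1/H)$ with probability tending to one as $N\to\infty$. In particular, the order $1/H$ in Theorem 1 and Proposition 1 is sharp.

**The fast law.** Suppose that some $x\in X$ has distinct entries. The analytic functions $e_0,\dots,e_{N-1}$ of Lemma 8 are independent, so their Wronskian is nonzero at some $b$. Taylor expansion gives $\det[e_k(b+ax_j)]\ne0$ for small $a>0$. By the inverse function theorem, $\mathcal V_N$ has interior points. Each of them is a label vector with the calibrated limit predictor $v^*=y$.

## 5 Related Work

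**Composite networks.** The architecture comes from the proof of Theorem 2 of Yang and Chen [1], which gives no rate. Kearns, Roth and Ryu [4] bound the effect of depth for agents that see additional features along a path. Here no information enters after the first layer, and all layers are optimized jointly.

**Narrow networks.** Duan, Li, Ji and Cai [5] show that scalar leaky-ReLU chains approximate every continuous monotone function on a compact interval. For smooth targets they use depth $O(1/\epsilon)$, with a term depending on the derivative. Their construction is piecewise linear and does not apply to sigmoids. Shin, Kim, Hwang and Park [6] approximate the identity and the step function by scalar analytic chains. Iteration toward attracting fixed points, used in Lemma 9, also appears there. Neither work determines the decay of the optimal loss.

**Rates for compositions.** Cheng, Li, Lin and Shen [7] measure the depth of residual networks by the time horizon of a flow. Huang and Zhang [8] obtain geometric and doubly exponential rates for weighted sums of iterates of one map. Our lower bound concerns all choices of weights, at a fixed finite data set.

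**Conformal methods.** Building conformal maps from elementary ones goes back to Koebe and Loewner [2]. See Henrici [9] for osculation algorithms, including a logarithmic one and Ostrowski's $O(1/n)$ estimate, and Marshall and Rohde [10] for the zipper algorithm. Those algorithms may insert Möbius maps freely, whereas a chain has only affine maps between layers. Univalent inverse branches on slit planes are familiar from the Epstein class in one-dimensional dynamics [11]. The qualitative connection with univalent maps is only a tool here; our contributions are the rates and the dichotomy. Lemma 4 is a Hadamard-type variation of the Green function, and Lemma 7 adapts Schiffer's variation [12]. Lemma 8 is in the spirit of Krener's accessibility theorem [13], and Lemma 9 uses the estimate behind Koenigs' linearization.

## 6 Conclusion

For a sigmoid chain on frozen components, the gain remaining after $H$ layers is at most $CR^2/H$, whatever the numbers of components and examples. For almost every label vector, this order is exact unless the limit predictor is calibrated, in which case convergence is faster than exponential.

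These results concern the optimal training loss. They do not address test loss or whether gradient descent attains the optimum. It remains open whether $H\Delta_H$ converges in the uncalibrated case, and whether a similar dichotomy holds when components enter at different layers.
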